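\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\mbb}{\mathbb}
\newcommand{\mcl}{\mathcal}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{eg}[thm]{Example}
\newtheorem{rem}{Remark}

\title{The Capacity Loss of Bounded-Step Synchronization Error Channels with Backtracking Is of the Order of the Reading Speed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study channels that read a $q$-ary input along a random walk with bounded steps and mean $v>0$, so that symbols can be skipped, repeated and revisited out of order. Each reading passes through a fixed memoryless channel with distinct rows. We assume that the steps come from a fixed set with both signs and greatest common divisor $1$, and that their probabilities are bounded below. We prove a coding theorem and show that the capacity is $\log q-\Theta(v)$. Independent uniform inputs achieve a loss of this order.
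\end{abstract}

\section{Introduction}

A reader that loses its place is much harder to analyze than one that only misreads. Iyengar, Siegel and Wolf \cite{isw11,isw16} described such a reader by the equation $Y_t=X_{\Gamma_t}$, where $\Gamma$ is a hidden index process. They studied nondecreasing $\Gamma$, and suggested that the model might lead to a coding theorem for synchronization error channels (SECs) with memory. Unlike the classical description of an SEC, their equation still makes sense when the reader moves backward, as happens in nanopore sequencing \cite{mdk}.

We prove a coding theorem for such channels and ask how much can be recovered by reading slowly. At mean speed $v$, a symbol is read $1/v$ times on average. For the deletion-duplication channels of \cite{isw11}, the capacity stays bounded away from that of the noiseless channel as $v\to0$. We show that backward steps change this. For a random walk with bounded steps of both signs, under the nondegeneracy assumptions of Section~\ref{sec:model},
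\[
cv\le \log q-C\le Kv
\]
with positive constants $c,K$. Thus the combined loss from skips, repetitions, reordering and substitutions vanishes with the speed, although errors may occur at a constant fraction of the steps. The substitution noise can be arbitrarily strong, provided that distinct letters have distinct output laws.

Section~\ref{sec:sec} reviews earlier work. Section~\ref{sec:model} defines the channel and proves the coding theorem. The bounds on capacity are proved in Section~\ref{sec:bounds}, and Section~\ref{sec:conc} lists what remains open.

\section{Synchronization Error Channels}\label{sec:sec}

\begin{rem}[Notation]
Logarithms are natural. Intervals consist of integers, $[n]=[1,n]$, and $X_{\mbb I}=(X_j)_{j\in\mbb I}$. We write i.u.d. for independent and uniformly distributed. Positive constants $c,K$ may change from line to line. A quantity is \emph{negligible} if it decays faster than every power of the scale parameter in use.
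\end{rem}

A memoryless SEC replaces each input symbol, independently, by a random string, and concatenates the results. Dobrushin \cite{dob} proved that its capacity is the limit of the normalized maximal mutual information.

\begin{eg}[Deletion-duplication channel (DDC) \cite{isw11}]
Each bit is deleted with probability $p_{\mathsf d}$. Otherwise it is output a geometric number of times, with mean $1/(1-p_{\mathsf i})$. The index process has speed $v=(1-p_{\mathsf i})/(1-p_{\mathsf d})$, so $v\to0$ forces $p_{\mathsf i}\to1$. Increasing $p_{\mathsf i}$ only degrades the channel. Even without deletions, the capacity then stays well below one bit \cite{mtl}.
\end{eg}

Close numerical bounds are now known for the sticky channel \cite{mtl,cr} and the deletion channel \cite{pap}. Coding theorems have been extended to several kinds of memory \cite{mdk,msv,md,conr}. In the channels covered by these theorems, the output follows the order of the input.

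Non-monotone reading has been studied in probability as \emph{scenery reconstruction} \cite{dhs}. Matzinger \cite{mat} recovered a random binary sequence from its infinite record along a simple random walk. Under various hypotheses, later work allowed jumps \cite{lm,hmm}, rare reading errors \cite{mr1}, or polynomially many observations \cite{mr2}. Those walks are recurrent. Ours is transient, so some symbols are read only a few times, and these symbols turn out to determine the order of the loss.

We borrow two ideas. The first is to recognize a known word and then average the readings that follow it. This is used in scenery reconstruction \cite{hmm} and, with blockwise correlation tests, in trace reconstruction \cite{hppz}. The second is to separate such averages by a generating function \cite{dos,np}. To obtain the exact order of the loss, we add a recognition test built from many quadratic statistics, and a recursion that locates the visits to a rarely read site on smaller and smaller scales.

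\section{Backtracking as a Channel with States}\label{sec:model}

Let $\mbb X,\mbb Y$ be finite alphabets with $|\mbb X|=q\ge2$, and let $W$ be a stochastic matrix from $\mbb X$ to $\mbb Y$ with distinct rows. Let $\mbb S\subset\mbb Z$ be a finite set with greatest common divisor $1$ that contains a positive and a negative number. Put $B=\max_{s\in\mbb S}|s|$. Let $p$ be a law on $\mbb S$ with
\begin{equation}\label{eq:p}
\min_{s\in\mbb S}p(s)\ge\delta>0,\qquad v=\sum_s s\,p(s)>0 .
\end{equation}
We write $S_t$ for a sum of $t$ independent steps with law $p$.

The input occupies the sites $[n]$ of a \emph{tape}, whose other sites hold a fixed padding letter from $\mbb X$. The index process $\Gamma$ is a random walk with step law $p$ and $\Gamma_0=0$, independent of the input. The channel state of \cite{isw11} is $Z_t=t-\Gamma_t$. Given the tape and the walk, the \emph{readings}
\[
Y_t\sim W(\cdot\,|X_{\Gamma_t})
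\]
are independent. With $\tau(j)=\min\{t:\Gamma_t\ge j\}$, the output is $\overline Y=Y_{[\tau(n+1)-1]}$. The capacity $C$ is the supremum of the rates, per input symbol, that are achievable with vanishing average error probability.

Some multiset of steps sums to $1$, and some multiset sums to $-1$. Taking the negative steps first shows that the strict ascending ladder height equals $1$ with positive probability.

\begin{lem}\label{lem:code}
Fix $m$. For each $n$, let $X$ have law $P_n$ on $\mbb X^n$, and let $G$ be a nondecreasing list of times in $[0,\tau(n+1)]$, of nonrandom length at most $2n/m$. Suppose that there are conditional laws $Q_n$ with
\[
\PP\big(Q_n(X|\overline Y,G)\ge e^{n\rho}P_n(X)\big)\to1 .
\]
Then random codes drawn from $P_n$ achieve every rate below $\rho-\frac2m\log\big(e(1+m/v)\big)$.
\end{lem}
\begin{IEEEproof}
Call the last quantity $\rho'$. With probability tending to one, $\tau(n+1)\le2n/v$, and then there are at most $e^{n(\rho-\rho')}$ possible lists. Average $Q_n$ over all lists to obtain a law $Q(\cdot|\overline Y)$. The transmitted word satisfies $Q/P_n\ge e^{n\rho'}$ with probability tending to one. By Markov's inequality, an independent codeword does so with probability at most $e^{-n\rho'}$. Threshold decoding and a union bound finish the proof.
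\end{IEEEproof}

\begin{thm}[Coding theorem]\label{thm:coding}
Let $I_n=\max I(X_{[n]};\overline Y)$, the maximum being over input laws. Then $C=\lim_n I_n/n$.
\end{thm}
\begin{IEEEproof}
Fano's inequality gives $C\le\liminf I_n/n$. For the other direction, let $X\in\mbb X^m$ attain $I_m$. By the renewal theorem, $\Gamma_{\tau(j)}-j$ has a limiting law $\pi$. Let $\overline Y'$ be the output for $X$ when the first site read is $1$ plus a sample from $\pi$.

Run the walks for $\overline Y$ and $\overline Y'$ independently. Their ladder points form aperiodic renewal processes with bounded gaps, so each reaches the first common ladder point in finite expected time. From there, give them the same steps and noise. Then $\overline Y$ is obtained from $\overline Y'$ by replacing one prefix with another, both of bounded expected length. Hence $I(X;\overline Y')\ge I_m-O(1)$.

Now send independent copies of $X$, each preceded by $\lceil\sqrt m\rceil$ padding letters. Let $G$ list the times at which each copy is first reached and first passed. Condition on the history until the previous copy is passed. The next copy and its readings are then within $o(1)$ of $(X,\overline Y')$ in total variation as $m\to\infty$. Indeed, the overshoot has law close to $\pi$, and a retreat across the padding has probability $o(1)$.

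Predict each copy by the equal mixture of the uniform law and the posterior law of $X$ given $\overline Y'$. The logarithmic loss is at most $m\log q+\log2$, and its conditional mean is at most $H(X|\overline Y')+o(m)$. Azuma's inequality, the law of large numbers and Lemma~\ref{lem:code} give $C\ge I_m/m-o(1)$.
\end{IEEEproof}

\section{Bounds on Capacity}\label{sec:bounds}

\begin{thm}\label{thm:main}
Let $W$ and $\mbb S$ be as in Section~\ref{sec:model}. There are constants $c,K>0$, depending only on $W,\mbb S,\delta$, such that for every $p$ satisfying \eqref{eq:p},
\[
\log q-Kv\le C\le\log q-cv .
\]
The lower bound is achieved by i.u.d. random codes.
\end{thm}

The upper bound is short. For the lower bound, we construct a predictor of each i.u.d. input symbol from the earlier symbols and the output, with expected logarithmic loss $O(v)$.

\subsection{The Upper Bound}

Reversing the order of the steps gives $\PP(S_1,\dots,S_t\ge0)=\PP(S_t=\max_{0\le s\le t}S_s)$. Since $S_t/t\to v$ and each new maximum gains at most $B$, averaging over $t$ yields
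\begin{equation}\label{eq:escape}
\PP(S_t\ge0\text{ for all }t)\ge v/B .
\end{equation}

Suppose first that $\max\mbb S\ge2$. From each ladder point, the walk skips the next site and never returns to it with probability at least $\delta v/B$. There are at least $n/B-O(1)$ ladder points in $[0,n-1]$. Revealing the walk to the receiver therefore gives $I_n\le(n-cvn)\log q+O(1)$.

Otherwise $\max\mbb S=1$, and $1-k\in\mbb S$ for some $k\ge2$. Divide the input into blocks of $3k$ sites, and consider the two passages
\[
(1,\dots,k,\;1,\dots,3k)\quad\text{and}\quad(1,\dots,3k,\;2k+1,\dots,3k)
\]
through a block. They use the same steps in different orders. Call a block \emph{ambiguous} if the walk, on first reaching it, follows one of these passages, leaves it, and never returns. By \eqref{eq:escape}, this has probability at least $cv$.

Reveal the walk except for the choice of passage in each ambiguous block, and remove the noise $W$. The hidden choices are independent and fair, so the resulting channel is a product over blocks. For distinct letters $a,b$, the words $a^kb^{2k}$ and $a^{2k}b^k$ can both produce $a^{2k}b^{2k}$. An ambiguous block thus has capacity at most $3k\log q-c$. Again $I_n\le n\log q-cvn+O(1)$, which proves the upper bound.

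\subsection{Estimates for the Index Process}

The lower bound is trivial when $v$ is bounded away from zero. By compactness, it suffices to prove it for $p$ in some neighborhood of each mean-zero law $p_0$ on $\mbb S$ with $\min p_0\ge\delta$. We fix $p_0$ and shrink its neighborhood finitely many times below. The neighborhood, the constants and the meaning of ``large'' may depend on $p_0$, but never on $v$ or on the scale parameters $M,R$.

Until the last step of the proof, the tape is i.u.d. on all of $\mbb Z$, the walk starts at an arbitrary site, and readings are taken at all times $t\ge0$. Let $\mcl F_t$ be generated by the whole tape, $\Gamma_{[0,t]}$ and $Y_{[0,t)}$. Put
\[
\mbb V(R)=\{t\ge0:|\Gamma_t|\le R\},\qquad\Lambda=|\mbb V(B)| .
\]

\begin{lem}\label{lem:walk}
(i) If $R\ge1$ and $\Gamma_0\le2R$, then $\PP(\Lambda\le R)\le KvR$.

(ii) Let $2B\le u\le w\le1/v$ and $|\Gamma_0|\le u$. The probability of fewer than $u$ visits to $[-B,B]$ before $|\Gamma_t|\ge w$ is at most $Ku^2/w$.

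(iii) For $R\ge1$, the positions at the successive times of $\mbb V(R)$ can be realized as an initial segment of a Markov chain on $[-R,R]$ with uniform stationary law and all expected hitting times at most $KR^2$.
\end{lem}
\begin{IEEEproof}
Let $\theta>0$ solve $\EE e^{-\theta S_1}=1$. Since $\EE e^{-\theta S_1}\ge1-\theta v+\delta\theta^2/2$, we have $\theta\le2v/\delta$. Stop the martingale $1-e^{-\theta\Gamma_t}$ on entering $[-B,B]$. It does not change sign up to that time. Hence from $x>B$ the probability of never entering is at most $\theta x$. From $x<-B$, entry is certain. In particular, each visit is the last with probability at most $2B\theta$, and (i) follows.

For $|x|\le1/v$, $|1-e^{-\theta x}|$ is comparable to $\theta|x|$. So from any $|x|\le u$, the probability of reaching distance $w$ before entering $[-B,B]$ is at most $Ku/w$. A union bound over the visits gives (ii).

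For (iii), consider the matrix of probabilities that the next visit after one at $i$ is at $j$. Its row sums are at most one. So are its column sums, by reversing paths. Add a nonnegative matrix to make it doubly stochastic. The visits form an initial segment of the resulting chain. From $j$, this chain hits a given neighbor $j'=j\pm1$ in $[-R,R]$ before returning with probability at least $c$, because the walk can follow a shortest path to $j'$. The expected commute time between $j$ and $j'$ is the number of states divided by that probability \cite[Ch.~2]{af}. Summing over neighbors proves the claim.
\end{IEEEproof}

Call an event \emph{$R$-local} if it has the form $E=\bigcup_tE^{(t)}$ with $E^{(t)}\in\mcl F_t$ and $E^{(t)}\subseteq\{\Gamma_t\le2R\}$. Applying (i) at the first $t$ for which $E^{(t)}$ occurs gives
\begin{equation}\label{eq:local}
\PP(E,\ \Lambda\le R)\le KvR\,\PP(E).
\end{equation}

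\subsection{Recognizing a Known Word}

Since the rows of $W$ are distinct, there is $f:\mbb Y\to\mbb R$ for which the numbers $\bar f(a)=\sum_yW(y|a)f(y)$ are distinct. Normalize $f$ so that $F_j=\bar f(X_j)$ has mean zero and variance one. Fix $\epsilon=1/3000$.

\begin{lem}\label{lem:detect}
For large $M$, there are $\ell=\Theta(\log M)$ and a relation ``$x$ accepts $y$'' on $\mbb X^\ell\times\mbb Y^\ell$ with these properties.

(i) For every $y$, $\PP(X_{[\ell]}\text{ accepts }y)\le M^{-6}$.

(ii) For a suitable starting site in $[\ell]$, and all tapes outside a set of probability $M^{-6}$, the conditional probability that $X_{[\ell]}$ accepts $Y_{[0,\ell)}$ is at least $M^{-\epsilon}$.
\end{lem}
\begin{IEEEproof}
We build a test with arbitrarily small error $\eta$ that works on a set of paths whose probability does not depend on $\eta$. We then repeat it. Until the last step, the step law is $p_0$.

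\emph{Regular paths.} Let $b$ be large and even. Consider a round of $2b^2$ steps starting in $[-b,b]$, and let $L(j)$ count its visits to $j$ before time $b^2$. For a constant integer $H$, put $\mbb B=[-Hb,Hb]$. Call the path \emph{regular} if it stays in $\mbb B$ for the first $3b^2/2$ steps, satisfies $\sum_jL(j)^3\le Hb^4$, and ends within $b$ of $3Hb$. We have
\[
\EE\sum_jL(j)^3\le6b^2\Big(\sum_{t<b^2}\PP(S_t=0)\Big)^2\le Kb^4 .
\]
By the inequalities of Markov and Kolmogorov, the first two conditions hold with probability at least $1/2$ for a suitable $H$. Applying the central limit theorem to the last $b^2/2$ steps shows that the path is regular with probability at least $4c_0>0$. Both $H$ and $c_0$ depend only on $p_0$.

\emph{Statistics.} For a finitely supported real sequence $(a_s)_{s\ge1}$, put
\[
\kappa(d)=\sum_sa_s\PP(S_s=d),\qquad g(d)=\kappa(d)+\kappa(-d)\quad(d\ge1).
\]
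The map $a\mapsto g$ is injective: if $s$ is the largest index with $a_s\ne0$, then $g(sB)\neq0$. For any $D$, we can therefore choose sequences $a_i=(a_{i,s})_s$, $i\in[D]$, with $\kappa_i(0)=0$ and $g_1,\dots,g_D$ orthonormal. Put $\phi_i(j)=\sum_{d\ge1}g_i(d)F_jF_{j+d}$. The variables $\phi_i(j)$, over all $i$ and $j$, are centered and orthonormal. Define vectors in $\mbb R^D$ by
\begin{gather*}
U_i=b^{-3/2}\sum_{t<b^2}\sum_sa_{i,s}f(Y_t)f(Y_{t+s}),\\
\tilde U_i=b^{-3/2}\sum_jL(j)\phi_i(j),\qquad
V_i=|\mbb B|^{-1/2}\sum_{j\in\mbb B}\phi_i(j).
\end{gather*}
The test \emph{passes} if $\langle U,V\rangle>\eta^{-1/2}|U|$. For any fixed readings, Chebyshev's inequality shows that a random tape passes with probability at most $\eta$.

We claim that $\EE|U-\tilde U|^2=O(1/b)$ for fixed $D$. Given $\mcl F_t$, the $t$th summand of $U_i$ has mean $\psi_i(\Gamma_t)$, where $\psi_i(j)=\sum_{d\ne0}\kappa_i(d)F_jF_{j+d}$. The centered summands are bounded, and uncorrelated beyond a bounded lag. Replacing the summands by these means thus costs $O(1/b)$ in mean square. Next,
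\[
\sum_jL(j)\big(\psi_i(j)-\phi_i(j)\big)=\sum_{d\ge1}\kappa_i(-d)\sum_j\big(L(j+d)-L(j)\big)F_jF_{j+d}.
\]
Let $\hat p_0$ be the characteristic function of $p_0$. Since $\gcd\mbb S=1$, we have $|1-\hat p_0(\omega)|\ge c\omega^2$ for $|\omega|\le\pi$. Parseval's identity and summation of a geometric series give
\[
\EE\sum_j\big(L(j+d)-L(j)\big)^2\le Kb^2\int_{-\pi}^{\pi}\frac{1-\cos(d\omega)}{|1-\hat p_0(\omega)|}\,d\omega=O(b^2).
\]
The products $F_jF_{j+d}$ are orthonormal and independent of $L$, so the claim follows.

\emph{One round.} Condition on a regular path. The pairs $(\tilde U_i,V_i)$ are uncorrelated for different $i$, and
\[
\EE V_i^2=1,\qquad\EE\tilde U_i^2\le\sqrt H,\qquad\EE\tilde U_iV_i\ge(3H)^{-1/2}.
\]
These variables are weighted sums of bounded, finitely dependent terms, and the fourth powers of the weights sum to $o(1)$ as $b\to\infty$. Their fourth joint cumulants are therefore $o(1)$, uniformly over regular paths. So the variances of $\langle\tilde U,V\rangle$ and $|\tilde U|^2$ are within $o(1)$ of their Gaussian values, which are at most $KD$. By Chebyshev's inequality, with probability at least $1-K/D-o(1)$,
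\[
\langle\tilde U,V\rangle\ge cD\quad\text{and}\quad|\tilde U|^2\le KD,
\]
where $c,K$ depend only on $H$. Moreover, outside a set of paths of probability $o(1)$, the conditional mean of $|U-\tilde U|^2$ is at most $b^{-1/2}$.

Call a regular path \emph{good} if, given that path, the test passes with probability at least $1-\eta$. Choose $D$ large in terms of $\eta$, and then $b$ large. Good paths then have probability at least $2c_0$ from every start in $[-b,b]$. As $b$ is now fixed, they have probability at least $c_0$ for every $p$ near $p_0$.

\emph{Repetition.} Use $k$ consecutive rounds, translating $\mbb B$ by $3Hb$ each time, and let $\ell=2b^2k$. For large $b$, the statistics $V$ of different rounds use disjoint parts of the tape, and we place these parts inside $[\ell]$. Accept if at least half of the tests pass. Fixed readings are accepted with probability at most $2^k\eta^{k/2}$.

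The event $A$ that all rounds are good has probability at least $c_0^k$ and is independent of the tape. Given a path in $A$, the tests are independent, so rejection has probability at most $2^k\eta^{k/2}$. By Markov's inequality, all tapes outside a set of probability $2^{k+1}\eta^{k/2}$ accept with probability at least $c_0^k/2$. Take the largest $k$ with $c_0^k/2\ge M^{-\epsilon}$. If $\eta$ is small in terms of $c_0$ and $\epsilon$, then $2^{k+1}\eta^{k/2}\le M^{-6}$ for large $M$.
\end{IEEEproof}

\subsection{Reading One Symbol}

For a law $\mu$ on $\mbb Z$ and a fixed tape $x$, put $\Theta_i(x)=\sum_j\mu(j)\,\EE\bar f(x_{j+S_i})$.

\begin{lem}\label{lem:sep}
Fix $K_0$, and let $M$ be large. Suppose that $\mu$ is supported on $[-K_0\log M,-K_0^{-1}\log M]$, and that $x,x'$ agree on the negative sites but differ at $0$. Then $|\Theta_i(x)-\Theta_i(x')|\ge M^{-\epsilon}$ for some $0\le i\le\log^2M$.
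\end{lem}
\begin{IEEEproof}
Put $\Delta_l=\bar f(x_l)-\bar f(x'_l)$. The possible sequences $(\Delta_l)_{l\ge0}$ form a compact set, and each has $\Delta_0\ne0$. None of the power series $\sum_l\Delta_l\lambda^l$ vanishes on an interval. By compactness, there is a finite set of real $\lambda$ with $e^{-\epsilon/(2K_0)}<\lambda<1$ such that each series has modulus at least $c$ at one of them.

For such a $\lambda$, let $z=1/\EE\lambda^{-S_1}$. By Jensen's inequality $z<1$, uniformly for $p$ near $p_0$. The function $G(l)=\sum_iz^i\PP(S_i=l)$ gives the Laurent coefficients of $1/(1-z\EE w^{S_1})$ on $|w|=1$. By convexity and $\gcd\mbb S=1$, the only pole in $1\le|w|\le1/\lambda$ is a simple pole at $1/\lambda$. Moving the contour past it gives
\[
G(l)=\gamma\lambda^l(1+o(1))\quad(l\to\infty),\qquad\gamma\ge c .
\]
This is uniform for $p$ near $p_0$, since the poles depend continuously on $p$. Hence
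\[
\sum_iz^i\big(\Theta_i(x)-\Theta_i(x')\big)=\sum_j\mu(j)\sum_{l\ge0}G(l-j)\Delta_l
=\gamma\Big(\sum_j\mu(j)\lambda^{-j}\Big)\Big(\sum_l\Delta_l\lambda^l+o(1)\Big).
\]
For one of our values of $\lambda$, this has modulus at least $cM^{-\epsilon/2}$. The terms with $i>\log^2M$ have negligible sum, and $\sum_iz^i\le K$. The result follows.
\end{IEEEproof}

Put $J=\lceil\log^3M\rceil$. We now define a rule $\mathrm{Read}_M$. Its inputs are $X_{[-J,-1]}$, a finite set $\mbb T$ of times, and $Y_{[t,t+J)}$ for $t\in\mbb T$. It either estimates $X_0$ or abstains.

The \emph{template} is the word of length $\ell$ ending at site $-(2B+1)\ell$. There is an \emph{alarm} at $t$ if the template accepts $Y_{[t,t+\ell)}$. Let $\mbb I$ be the set of sites within $B\ell$ of the template. Given the tape, let $\mu$ be the law of $\Gamma_\ell$ for a walk started uniformly in $\mbb I$, conditioned on an alarm at time $0$. These $\ell$ steps stay in $[-(4B+2)\ell,-\ell]$, so the rule can compute $\mu$.

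The rule abstains if $\mu$ is undefined or $\mbb T$ contains fewer than $M^{10\epsilon}$ alarms. Otherwise, let $\hat\Theta_i$ be the average of $f(Y_{t+\ell+i})$ over the alarms $t\in\mbb T$. The rule finds an extension $x'$ of $X_{[-J,-1]}$ to $[-J,J]$ that minimizes $\max_{i\le\log^2M}|\hat\Theta_i-\Theta_i(x')|$, and outputs $x'_0$.

\begin{lem}\label{lem:read}
Let $M$ be large, and fix at most $M$ stopping times of the walk alone, called candidates. Outside an event of probability $M^{-4}$, the following holds for every set $\mbb T$ of finite candidates such that $\mbb T\cap\mbb V(J)$ is an initial segment of $\mbb V(J)$. The rule $\mathrm{Read}_M$ outputs $X_0$ or abstains, and it outputs $X_0$ if $|\mbb T\cap\mbb V(J)|\ge M^{1/200}$.
\end{lem}
\begin{IEEEproof}
If $\Gamma_t\notin\mbb I$, then, given the walk, $Y_{[t,t+\ell)}$ is independent of the template. By Lemma~\ref{lem:detect}(i), except with probability $M^{-5}$, every alarm at a candidate has $\Gamma_t\in\mbb I$.

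Now fix the tape, and let $t_1<t_2<\cdots$ enumerate $\mbb V(J)$. Let $A_t$ indicate an alarm at $t$ with $\Gamma_t\in\mbb I$. Let $\chi_t$ be either $A_t$ or one of the variables $A_tf(Y_{t+\ell+i})$. Write $\varphi(j)=\EE(\chi_0|\Gamma_0=j)$, and let $\bar\varphi$ be its average over $[-J,J]$. We claim that, except with negligible probability,
\begin{equation}\label{eq:conc}
\Big|\sum_{s\le k}\chi_{t_s}-k\bar\varphi\Big|\le M^\epsilon\sqrt k\quad\text{for all }k\le\min\{M,|\mbb V(J)|\}.
\end{equation}

First consider $\chi_{t_s}-\varphi(\Gamma_{t_s})$, taken to be zero if $t_s$ does not exist. Along each residue class of $s$ modulo $J$, these are bounded martingale differences. Next let $\zeta$ be the chain of Lemma~\ref{lem:walk}(iii) on $[-J,J]$, with matrix $P$. Let $h(j)$ be the expected sum of $\varphi-\bar\varphi$ along $\zeta$ from $j$ until it hits $0$. Then $h-Ph=\varphi-\bar\varphi$ and $|h|\le KJ^2$. Thus $\sum_{s\le k}(\varphi(\zeta_s)-\bar\varphi)$ is within $KJ^2$ of a martingale with increments at most $KJ^2$. Azuma's inequality and a union bound prove \eqref{eq:conc} for all our choices of $\chi$.

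Let $\alpha$ be the value of $\bar\varphi$ for $\chi_t=A_t$. By Lemma~\ref{lem:detect}(ii), $\alpha\ge M^{-\epsilon}/(2J+1)\ge M^{-2\epsilon}$, except on a set of tapes of probability $M^{-6}$. For $\chi_t=A_tf(Y_{t+\ell+i})$, the Markov property gives $\bar\varphi=\alpha\Theta_i(X)$.

Put $k=|\mbb T\cap\mbb V(J)|$. If the rule answers, then $k\ge M^{10\epsilon}$, and \eqref{eq:conc} gives $\hat\Theta_i=\Theta_i(X)+O(M^{-2\epsilon})$. By Lemma~\ref{lem:sep}, the answer is correct. If $k\ge M^{1/200}\ge M^{13\epsilon}$, there are at least $k\alpha/2\ge M^{10\epsilon}$ alarms, so the rule answers.
\end{IEEEproof}

\subsection{Locating the Visits to a Rarely Read Site}

The number of visits that $\mathrm{Read}_M$ needs depends on how many times it has to search. When it abstains, we will shrink the set of times and try again.

Let $N=\lceil1/v\rceil$, let $\Gamma_0\le-N$, and let $R\le N^5$ be large. Put
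\[
M=\lceil R^4\rceil,\qquad r=\lfloor R^{1/10}\rfloor,\qquad u=\lceil M^{1/200}\rceil .
\]
The candidates are now the first $M$ times in $\mbb V(R)$. Call $\mbb T$ an \emph{$R$-frame} if $\mbb V(R^{1/10})\subseteq\mbb T\subseteq\mbb V(R)$.

\begin{lem}\label{lem:loc}
There are a rule that computes a subset $\mbb T'\subseteq\mbb T$ from $\mbb T$, $X_{[-r,-1]}$ and $(Y_{[t,t+r^3+J)})_{t\in\mbb T}$, and an $R$-local event $E_R$ with $\PP(E_R)\le R^{-3}$, such that the following hold outside $E_R$.

(i) If $\Lambda\le R$, then every time in $\mbb V(R)$ is a candidate.

(ii) If $\mbb T$ is an $R$-frame consisting of candidates, then $\mathrm{Read}_M$ outputs $X_0$ or abstains, and it abstains only if $\Lambda\le\sqrt R$.

(iii) For every such $\mbb T$, the set $\mbb T'$ is a $\sqrt R$-frame.
\end{lem}
\begin{IEEEproof}
The difficulty is to recognize visits that arrive from the right, where the tape is unknown. We do this by comparing words decoded from different parts of the output.

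\emph{The rule.} For a time $t$, take each word in $\mbb X^J$ as a guess for a piece of tape. Extend it to length $u$ by repeated use of $\mathrm{Read}_M$ on the times $[t,t+r^3)$, discarding it upon an abstention. This gives a list of at most $q^J$ words. Call a word \emph{rare} if its unconditional probability of being listed at time $0$ is at most $q^{-u/2}$. This probability does not depend on $\Gamma_0$. At most $q^{J+u/2}$ words are not rare. Let $\mbb L_t$ be the set of rare words listed at time $t$.

Define the left and right \emph{zones} as $[-2r/3,-r/3]$ and $[r/3,2r/3]$. In each, fix at least $cR^{1/50}$ intervals of $u$ sites, with left endpoints $u^4$ apart. Call them \emph{stretches}. The words on the left stretches are known. Put $t\in\mbb T$ in $\mbb T'$ if there is $s\in\mbb T$ such that $\mbb L_s$ contains the word of a left stretch and $\mbb L_s\cap\mbb L_t\ne\emptyset$.

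\emph{The exceptional event.} Put $\sigma=B(r^3+J)$. Let $E_R$ be the union of the following events.
\begin{enumerate}
\item There are $M$ candidates, and at most $R$ of them lie in $\mbb V(B)$.
\item The conclusion of Lemma~\ref{lem:read} fails for some set of candidates.
\item For a candidate $t$ with $|\Gamma_t|>r+\sigma$, the list $\mbb L_t$ contains the word of a left stretch.
\item For candidates $s<t$ with $|\Gamma_s-\Gamma_t|>2\sigma$, the lists $\mbb L_s$ and $\mbb L_t$ intersect.
\item For a candidate $t$, the walk stays in $[-r,r]$ throughout $[t,t+r^3)$.
\item For a candidate $t\in\mbb V(r)$, the walk leaves $[-r,r]$ during $[t,t+r^3)$, its first exit point and $\Gamma_t$ lie on opposite sides of a zone, and $\mbb L_t$ contains the words of at most half of that zone's stretches.
\end{enumerate}
Each occurrence is determined within $r^3+J$ steps of a candidate, while the walk is still below $2R$. So $E_R$ is $R$-local.

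Event 1 has negligible probability, since the chain of Lemma~\ref{lem:walk}(iii) hits $0$ with probability at least $1/2$ in every $KR^2$ steps. Event 2 has probability at most $M^{-4}$. Event 5 has negligible probability, since the walk leaves $[-r,r]$ with probability at least $1/2$ in every $Kr^2$ steps.

In event 3, the list is independent of the left stretches given the walk. Each candidate and stretch contribute at most $q^{J-u}$. In event 4, the two lists use disjoint times and disjoint sites. We may therefore generate the second from an independent tape. By the strong Markov property at $t$ and the definition of rarity, each pair of candidates contributes at most $q^{J-u/2}$. Both totals are negligible.

For event 6, fix a candidate $t$ and a zone not containing $\Gamma_t$. After $t$, the walk first enters the stretches of that zone in their spatial order, since $u>B$. Call a stretch \emph{missed} if it is entered and, for one of its sites $j$, the walk then visits $[j-B,j+B]$ fewer than $u$ times before moving $u^4/2$ away from the stretch's left endpoint. This is decided before the next stretch is entered. By Lemma~\ref{lem:walk}(ii) with $w=u^4/3\le1/v$, its conditional probability at the time of entry is at most $Ku^3/u^4$. So the probability that half or more of the stretches are missed is negligible.

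Apply Lemma~\ref{lem:read} to the walk restarted at $t$, with the times $[t,t+r^3)$ as candidates, and with each site of $[-r,r]$ in turn as the origin. Summed over all $t$ and all sites, the failure probability is at most $(2r+1)M^{-3}$. Also, all stretch words are rare except with negligible probability. Outside these exceptions, when the walk crosses the zone as in event 6, the word of every stretch that is not missed belongs to $\mbb L_t$: it is grown from its own first $J$ letters. Adding the estimates gives $\PP(E_R)\le R^{-3}$.

\emph{The conclusions.} Excluding event 1 gives (i). Since $B\le J\le r$, an $R$-frame contains $\mbb V(J)\supseteq\mbb V(B)$, so excluding event 2 gives (ii). Excluding events 3 and 4 gives $\mbb T'\subseteq\mbb V(r+3\sigma)\subseteq\mbb V(\sqrt R)$.

It remains to show that $\mbb V(R^{1/20})\subseteq\mbb T'$. Let $s$ be the last time the walk enters $[-r,r]$ before it first exceeds $r$. Then $s\in\mbb T$, and the walk from $s$ crosses both zones before leaving $[-r,r]$. Hence $\mbb L_s$ contains the words of more than half of the stretches of each zone. Now let $t\in\mbb V(R^{1/20})\subseteq\mbb T$. If the walk from $t$ exits on the left, then $\mbb L_t$ itself contains the word of a left stretch. If it exits on the right, then $\mbb L_t$ contains the words of more than half of the right stretches, and so meets $\mbb L_s$. In both cases $t\in\mbb T'$.
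\end{IEEEproof}

\subsection{Information Rates for Uniform Inputs}

\begin{prop}\label{prop:pred}
For small $v$, there is a conditional law $Q(\cdot\,|X_{[-N,-1]},Y_{[0,2N^4)})$ on $\mbb X$ whose loss $\mcl L=-\log Q(X_0|\,\cdot\,)$ satisfies $\mcl L\le\log(qN^{10})$ and $\EE\mcl L\le Kv$ for every starting site $\Gamma_0\in[-2N^2,-N]$.
\end{prop}
\begin{IEEEproof}
Let $R_*\ge2$ be a constant above which Lemma~\ref{lem:loc} holds. Put $R_0=N^5$, $R_{i+1}=\sqrt{R_i}$ and $\mbb T_0=[0,N^4)$. There is one stage for each $i$ with $R_i\ge R_*$. At stage $i$, apply $\mathrm{Read}_M$ with $M=\lceil R_i^4\rceil$ to $\mbb T_i$. If it outputs $a$, stop and set
\[
Q(a')=(1-R_i^{-2})\mathbf 1\{a'=a\}+R_i^{-2}/q .
\]
Otherwise continue with $\mbb T_{i+1}=\mbb T_i'$. If every stage abstains, let $Q$ be uniform. This procedure uses only the stated data.

All times in $\mbb T_0$ are candidates at scale $R_0$. By Hoeffding's inequality, except with probability $KN^2e^{-cN^2}$, we have $\Gamma_t>\sqrt N$ for all $t\ge N^4$, and then $\mbb T_0$ is an $R_0$-frame. Let $A_0$ be the union of this exception and $E_{R_0}$. For $i\ge1$, let $A_i=E_{R_i}\cap\{\Lambda\le R_i\}$. By Lemma~\ref{lem:loc} and \eqref{eq:local},
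\[
\PP(A_0)\le2N^{-15},\qquad\PP(A_i)\le KvR_i^{-2}\quad(i\ge1).
\]

Lemma~\ref{lem:loc} gives the following by induction. Suppose that stage $i$ is reached and none of $A_0,\dots,A_i$ occurs. Then $\mbb T_i$ is an $R_i$-frame consisting of candidates, an answer at this stage is correct, and an abstention implies $\Lambda\le R_{i+1}$. In every case, the loss once stage $i$ is reached is at most $\log(qR_i^2)$. Therefore
\[
\mcl L\le2R_0^{-2}+\sum_{i\ge1}2R_i^{-2}\mathbf 1\{\Lambda\le R_i\}+\sum_{i\ge0}\log(qR_i^2)\mathbf 1_{A_i}+(\log q)\mathbf 1\{\Lambda\le R_*\},
\]
where the sums run over the stages. Lemma~\ref{lem:walk}(i) now yields
\[
\EE\mcl L\le Kv\Big(1+\sum_{i\ge1}\big(R_i^{-1}+R_i^{-2}\log(qR_i^2)\big)\Big).
\]
The sum is bounded independently of $v$, because the smallest scale is at least $2$ and each scale is the square of the next.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the lower bound in Theorem~\ref{thm:main}]
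Return to the finite channel with i.u.d. input, and let $G$ list the times $\tau(aN^2)$ for $1\le a\le n/N^2$. Consider a site $j$ at distance more than $3BN^4$ from both ends of $[n]$, and choose $a$ with $(a+1)N^2<j\le(a+2)N^2$. Predict $X_j$ by Proposition~\ref{prop:pred}, using $X_{[j-N,j-1]}$ and the $2N^4$ readings starting at $\tau(aN^2)$. These readings come from sites within $3BN^4$ of $j$. So they are part of the output, and have the same joint law with the nearby input as on the infinite tape. Predict the remaining symbols uniformly. The product of these predictions is a conditional law $Q_n(\cdot|\overline Y,G)$ on $\mbb X^n$.

Along a residue class of $j$ modulo $7BN^4$, the losses use disjoint parts of the tape and successive disjoint time intervals. Each loss is bounded, and has conditional mean at most $Kv$ given the earlier losses in its class and the walk up to its starting time. Azuma's inequality gives
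\[
\PP\big(-\log Q_n(X|\overline Y,G)\le2Kvn\big)\to1 .
\]
Lemma~\ref{lem:code} with $m=N^2$ shows that i.u.d. random codes achieve every rate below $\log q-2Kv-O(N^{-2}\log N)$. The last term is $O(v)$.
\end{IEEEproof}

\section{Conclusions}\label{sec:conc}

The index-process model of \cite{isw11} extends to readers that move in both directions. For the bounded-step walks considered here, Dobrushin's capacity formula remains valid, and the gap to the noiseless capacity has the order of the mean speed. This is also the order of the fraction of sites that the reader passes only a bounded number of times.

We have not shown that $(\log q-C)/v$ converges as $p\to p_0$, and our constants are far too large for practical use. Three further problems remain open: unbounded steps, such as the geometric skips of the DDC; dependent steps; and efficient codes at these rates.

\end{document}
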